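\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label=\rm(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Sm}{\mathcal S}
\newcommand{\ve}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\{#1~|~#2\}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
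\newcommand{\Id}{\operatorname{Id}}
\newcommand{\benv}{\overleftarrow{\operatorname{env}}}
\newcommand{\fenv}{\overrightarrow{\operatorname{env}}}

\begin{document}

\title{Relative smoothness via Bregman--Moreau envelopes:\\
sharp regularization and an interpolation dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In 1986, Lasry and Lions composed two Moreau envelopes to approximate nonconvex
functions by functions with Lipschitz gradient. A companion result says that
prescribed values and gradients come from a convex function with $1$-Lipschitz
gradient as soon as every pair of them does. In Bregman methods, the role of the
Lipschitz gradient is played by smoothness relative to a Legendre function $f$
on $\RR^J$. We determine for which $f$ these results survive, assuming that $f$
is $C^2$ with positive definite Hessian inside its domain and that $f^*$ has open
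domain. One explicit number $\kappa_f\in[1,+\infty]$, which measures the
nonconvexity of the inverse Hessian along hyperplanes, is the optimal constant
for regularization by left and right Bregman--Moreau envelopes, for Ilmanen's
insertion lemma, and for interpolation under the Bregman cocoercivity inequality.
For $f$ of class $C^4$ we prove a dichotomy: if $\kappa_f=1$, then pairs of points
decide whether interpolation with a given smoothness constant is possible; if
$\kappa_f>1$, then no fixed number of points does. The Boltzmann--Shannon, Burg,
and Tsallis entropies are of the first kind. The Fermi--Dirac entropy and the
quartic kernel in dimension at least two are of the second kind, as are the
log-determinant barrier and the von Neumann entropy on matrices of order at
least two.
\end{abstract}

\section{Introduction}

Our setting is the Euclidean space $X:=\RR^J$, together with a \emph{kernel}
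\begin{equation}
\boxed{\text{$f\in\Gamma_0(X)$ of Legendre type, with $U:=\operatorname{int}\dom f$.}}
\end{equation}
Notation from convex analysis follows \cite{BC17,Roc70}. Two hypotheses are in
force in the whole paper:
\begin{itemize}
\item[\bfseries H1] $f$ is of class $C^2$ on $U$, and $\nabla^2f(x)$ is positive
definite for every $x\in U$;
\item[\bfseries H2] $U^*:=\dom f^*$ is open.
\end{itemize}
The Bregman distance $D_f(x,y):=f(x)-f(y)-\scal{\nabla f(y)}{x-y}$ yields, for
$\theta\colon U\to\left]-\infty,+\infty\right]$ and $\gamma>0$, the \emph{left} and
\emph{right Bregman--Moreau envelopes}
\begin{equation}
\benv^\gamma\theta\colon y\mapsto\inf_{x\in U}\Big(\theta(x)+\frac1\gamma D_f(x,y)\Big),
\qquad
\fenv^\gamma\theta\colon x\mapsto\inf_{y\in U}\Big(\theta(y)+\frac1\gamma D_f(x,y)\Big),
\end{equation}
which we regard as functions on $U$. They go back to \cite{BCN06}. Bauschke, Dao,
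and Lindstrom \cite{BDL18} studied them for convex $\theta$ and jointly convex
$D_f$, and proposed the right envelope as a tool for smoothing. The smoothness
that Bregman gradient methods require is \emph{relative smoothness}
\cite{BBT17,BSTV18,LFN18}. For $L>0$, the corresponding class of convex functions is
\begin{equation}
\Sm_L:=\menge{g\colon U\to\RR}{\text{$g$ and $Lf-g$ are convex}}.
\end{equation}

For the energy $f=\frac12\|\cdot\|^2$, three classical theorems produce smooth
functions with no loss in the constants.
\begin{itemize}
\item \emph{Regularization.} A lower Moreau envelope followed by an upper one with
smaller parameter has a Lipschitz gradient, even if $\theta$ is not convex
(Lasry and Lions \cite{LL86}).
\item \emph{Insertion.} If $\theta\le h$, where $\theta$ and $f-h$ are convex, then a
member of $\Sm_1$ lies between $\theta$ and $h$ (a form of Ilmanen's lemma
\cite{Ilm93}; see \cite{Ber10}).
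\item \emph{Interpolation.} Values and gradients come from a member of $\Sm_1$ if and
only if each pair satisfies the cocoercivity inequality \cite{AM17,THG17};
see also \cite{Wel73}.
\end{itemize}
The third theorem underlies the exact worst-case analysis of first-order methods
\cite{THG17}. In the Bregman setting, interpolation conditions are known when the
kernel is allowed to vary along with the function \cite{DTAB22}. In applications,
however, the kernel is given. For the Boltzmann--Shannon entropy, see
\cite{Dra21} on interpolation and \cite{AO26} on complexity. The counterexamples
in \cite{LTP23} show that the Euclidean duality arguments do not extend to all
kernels.

\emph{We aim to decide, for each kernel satisfying {\bf H1} and {\bf H2}, what
remains of these three theorems.} The answer is expressed through
\begin{equation}
Q(x,u):=\scal{u}{\nabla^2f(x)^{-1}u}
\qquad\text{and}\qquad
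\boxed{\kappa_f:=\sup\frac{Q\big(\sum_i\lambda_ix_i,u\big)}{\sum_i\lambda_iQ(x_i,u)}.}
\end{equation}
The supremum runs over all $u\ne0$ and all finite convex combinations of points
$x_i\in U$ for which $\scal{u}{x_i}$ does not depend on $i$. Thus
$\kappa_f\in[1,+\infty]$, and $\kappa_f=1$ means that $Q(\cdot,u)$ is convex on every
section of $U$ by a hyperplane with normal $u$. Our regularization uses both
envelopes:
\begin{equation}\label{e:LL}
\Lambda^{\gamma,\mu}\theta:=-\fenv^{\mu}\big(-\benv^{\mu}(\fenv^{\gamma}\theta)\big).
\end{equation}
For the energy, the two inner envelopes merge into one, and \eqref{e:LL} is the
Lasry--Lions regularization. There are two main results.
\begin{enumerate}
\item The three theorems hold with loss of a factor $L\ge1$ if and only if
$L\ge\kappa_f$ (Theorem~\ref{t:main}).
\item If $f$ is $C^4$ on $U$ and $\kappa_f>1$, then for every $k$ there are finitely
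many values and gradients that do not come from a member of $\Sm_1$, although the
data at any $k$ of the points do (Theorem~\ref{t:dich}).
\end{enumerate}
So for a $C^4$ kernel, either the Bregman cocoercivity inequality characterizes
interpolation by $\Sm_1$, or no family of conditions involving a bounded number
of points does.

The condition $\kappa_f=1$ is known in another field. It is the weak
Ma--Trudinger--Wang condition \cite{MTW05} for the transport cost
$(p,q)\mapsto-f^*(p+q)$; see \cite{KZ20} for costs of this type. For $L=1$, the
equivalence of the first two items of Theorem~\ref{t:main} is a version of Loeper's
maximum principle \cite{Loe09,LT21}, and Proposition~\ref{p:hull} with $C=X$
corresponds to his description of $c$-subdifferentials. Our proofs are direct and
cover every $L$. They use ideas from the regularity theory of convex envelopes
\cite{ALL97,KK01} and from the extension formula of \cite{ALM18}. An analogue of
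insertion for convex sets is the theory of generating sets \cite{Iva07}. The closest
precedent for Theorem~\ref{t:dich} is the example of Fefferman and Klartag
\cite{FK09} on Whitney extension with almost minimal norm. To our knowledge, the
sharp constant, the smoothness of \eqref{e:LL}, and the dichotomy are new.

Section~\ref{s:basic} prepares the tools. The sharp constant is identified in
Section~\ref{s:sharp}, and the dichotomy is proved in Section~\ref{s:dich}.
In Section~\ref{s:ex} we evaluate $\kappa_f$ for the standard kernels.

\section{Basic properties}\label{s:basic}

A function on $U$ is given the value $+\infty$ outside $U$ when it is conjugated.
Restricting $f$ to $U$ does not change $f^*$.

\begin{remark}
The kernels of \cite{BDL18} are $C^2$ on $U$, have jointly convex $D_f$, and have
coercive $D_f(x,\cdot)$. They satisfy {\bf H1} and {\bf H2}. Indeed, joint convexity
makes $(x,w)\mapsto\scal{w}{\nabla^2f(x)w}$ convex on $U\times X$. If this function
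vanished on one line $\{x\}\times\RR w$, then it would be constant on all parallel
lines, contrary to the strict convexity of $f$. Next, suppose that a boundary point of
$\dom f^*$ belongs to $\dom f^*$, and let $\nabla f(y)$ approach it along a segment.
Then $\|y\|\to+\infty$ while $D_f(x,y)$ stays bounded, contrary to coercivity.
\end{remark}

\begin{fact}\label{f:tools}
The following hold:
\begin{enumerate}
\item\label{f:leg} $\nabla f\colon U\to U^*$ is a $C^1$ diffeomorphism with inverse
$\nabla f^*$, and $\nabla^2f^*(\nabla f(x))=\nabla^2f(x)^{-1}$.
\item\label{f:max} If finitely many convex functions are differentiable near $q$, then
the subdifferential of their maximum at $q$ is the convex hull of the gradients of
those that attain the maximum at $q$.
\item\label{f:prox} For $p\in X$, the minimizer of $\frac1kf^*+\frac12\|\cdot-p\|^2$
converges, as $k\to+\infty$, to the orthogonal projection of $p$ onto $\overline{U^*}$.
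\item\label{f:schwarz} A continuous function $\phi$ on an open interval is convex if
$\varlimsup_{t\to0}t^{-2}\big(\phi(s+t)+\phi(s-t)-2\phi(s)\big)\ge0$ for every $s$.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:leg}: Combine \cite[Theorem~26.5]{Roc70} with the inverse function theorem.
\ref{f:max} and \ref{f:prox}: See \cite[Theorems~18.5 and~23.48]{BC17}.
\ref{f:schwarz}: See \cite[Chapter~I, Section~10]{Zyg59}.
\end{proof}

\begin{proposition}\label{p:tangent}
A function $g\colon U\to\RR$ belongs to $\Sm_L$ if and only if, for every $x\in U$,
there is an affine function $\ell$ such that $\ell\le g\le\ell+LD_f(\cdot,x)$ on $U$.
In this case $g$ is differentiable and $\ell$ is its tangent at $x$.
\end{proposition}
\begin{proof}
The two inequalities give affine functions that support $g$ and $Lf-g$ at $x$, so they
imply that $g\in\Sm_L$. Conversely, if $g\in\Sm_L$, then
$\partial g(x)+\partial(Lf-g)(x)=\{L\nabla f(x)\}$. Both summands are therefore
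singletons, and the two subgradient inequalities are the required ones.
\end{proof}

The left envelopes of linear functions will be central. For $y\in U$ and $u\in X$, set
\begin{equation}\label{e:E}
E(y,u):=\sup_{x\in U}\big(\scal ux-D_f(x,y)\big)=f^*\big(\nabla f(y)+u\big)-f^*\big(\nabla f(y)\big).
\end{equation}
The function $E(\cdot,u)$ is lower semicontinuous on $U$. Moreover,
\begin{equation}\label{e:Emin}
\scal u\cdot-c\le LD_f(\cdot,y)\ \text{ on $U$}
\quad\Leftrightarrow\quad LE(y,u/L)\le c,
\end{equation}
and Fact~\ref{f:tools}\ref{f:leg} gives
\begin{equation}\label{e:Etaylor}
E(y,u)=\scal uy+\tfrac12Q(y,u)+o(\|u\|^2)\quad\text{as $u\to0$.}
\end{equation}

\begin{definition}
A \emph{field of jets} on a nonempty set $A\subseteq U$ is a family of affine functions
$\ell_a=v_a+\scal{p_a}{\cdot-a}$, indexed by $a\in A$. A function $g$
\emph{interpolates} the field if $g(a)=v_a$ and $\nabla g(a)=p_a$ for all $a\in A$.
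The field is \emph{cocoercive} if $\ell_b\le\ell_a+D_f(\cdot,a)$ on $U$ for all
$a,b\in A$. By \eqref{e:E}, this means that
\begin{equation}\label{e:coco}
(\forall a,b\in A)\quad
v_a\ge v_b+\scal{p_b}{a-b}+D_{f^*}\big(\nabla f(a)+p_b-p_a,\nabla f(a)\big).
\end{equation}
\end{definition}

By Proposition~\ref{p:tangent}, a field with an interpolant in $\Sm_1$ is cocoercive.
This necessary condition appears in \cite{DEH21}.

Let $C\subseteq X$ be open and convex, and let $h\colon U\to\RR$ have an affine minorant
with slope in $C$. We write $h_C\colon U\to\RR$ for the supremum of all such minorants.
In particular, $h_X$ is the convex envelope of $h$. Each point of
$\overline C\cap\dom h^*$ can be approached along a segment in $C\cap\dom h^*$, and hence
\begin{equation}\label{e:hC}
h_C=(h^*+\iota_C)^*=(h^*+\iota_{\overline C})^*\quad\text{on $U$.}
\end{equation}

\begin{lemma}\label{l:finite}
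Let $C$ and $h$ be as above, suppose that $f-h$ is a maximum of finitely many affine
functions, and let $x\in U$. Then there are an affine function $\ell$ with slope
$q\in\overline C$, points $x_1,\dots,x_r\in U$, weights $\lambda_i>0$ with sum $1$, and
a normal vector $d\in N_{\overline C}(q)$ such that
\begin{equation}
\ell\le h_C,\qquad\ell(x)=h_C(x),\qquad x=\sum_i\lambda_ix_i+d,\qquad
(\forall i)\ \ h\le\ell+D_f(\cdot,x_i).
\end{equation}
\end{lemma}
\begin{proof}
Write $f-h=\max_i(\scal{p_i}\cdot+c_i)$. Then $h^*=\max_i(f^*(\cdot+p_i)+c_i)$, and this
function has open domain by {\bf H2}. Take a subgradient $q$ of
$(h^*+\iota_{\overline C})^*$ at $x$ and set $\ell:=\scal q\cdot-h^*(q)$. Since $h^*$ is
continuous at $q$, we have $x\in\partial h^*(q)+N_{\overline C}(q)$. Now apply
Fact~\ref{f:tools}\ref{f:max}. For an index $i$ that attains the maximum at $q$, the
point $x_i:=\nabla f^*(q+p_i)$ satisfies
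$h\le f-\scal{p_i}\cdot-c_i=\ell+D_f(\cdot,x_i)$.
\end{proof}

The two outer envelopes in \eqref{e:LL} form a Bregman proximal hull; compare
\cite{WB22}. The next result holds for every kernel. Its last item is a counterpart,
for nonconvex $\theta$, of the results of \cite{BDL18} on minimizers and on small
parameters.

\begin{proposition}\label{p:LL}
Let $\theta\colon U\to\left]-\infty,+\infty\right]$ be proper and bounded below, and let
$\gamma,\mu>0$. Set $\sigma:=\frac1\gamma+\frac1\mu$, $s:=\frac{\gamma}{\gamma+\mu}$, and
$h:=\frac1\sigma\big(\fenv^\gamma\theta+\frac1\mu f\big)$. Then the following hold:
\begin{enumerate}
\item\label{p:LLi} $f-h$ is convex, $h$ has an affine minorant with slope in $sU^*$, and
$\Lambda^{\gamma,\mu}\theta+\frac1\mu f=\sigma h_{sU^*}$.
\item\label{p:LLii} $\inf\theta(U)\le\Lambda^{\gamma,\mu}\theta\le\theta$.
\item\label{p:LLiii} If $\theta$ is lower semicontinuous on $U$, then
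$\Lambda^{\gamma,\mu}\theta$ and $\theta$ have the same minimizers in $U$, and
$\Lambda^{\gamma,\mu}\theta\to\theta$ pointwise as $\gamma,\mu\downarrow0$.
\end{enumerate}
\end{proposition}
\begin{proof}
By definition,
\begin{equation}\label{e:supinf}
\Lambda^{\gamma,\mu}\theta(x)=\sup_{y\in U}\inf_{z\in U}
\Big(\fenv^\gamma\theta(z)+\frac1\mu\big(D_f(z,y)-D_f(x,y)\big)\Big).
\end{equation}

\ref{p:LLi}: The function $\frac1\gamma f-\fenv^\gamma\theta$ is a supremum of affine
functions, and $h-sf$ is bounded below. After adding $f(x)/\mu$, the right side of
\eqref{e:supinf} becomes
$\sigma\sup_y\inf_z\big(h(z)+\scal{s\nabla f(y)}{x-z}\big)=\sigma h_{sU^*}(x)$.

\ref{p:LLii}: Taking $z=x$ in \eqref{e:supinf} gives
$\Lambda^{\gamma,\mu}\theta\le\fenv^\gamma\theta\le\theta$. Taking $y=x$ gives
\begin{equation}\label{e:lower}
\Lambda^{\gamma,\mu}\theta(x)\ge\inf_{w\in U}\Big(\theta(w)+\frac{j(w)}{\max\{\gamma,\mu\}}\Big),
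\quad\text{where}\quad j(w):=\inf_{z\in U}\big(D_f(z,w)+D_f(z,x)\big)\ge0.
\end{equation}

\ref{p:LLiii}: With $x^*=\nabla f(x)$ and $w^*=\nabla f(w)$, we have
$j(w)=f^*(x^*)+f^*(w^*)-2f^*\big(\frac12(x^*+w^*)\big)$. This expression increases strictly
as $w^*$ moves away from $x^*$ along a ray. Hence, for each neighbourhood $V$ of $x$,
there is $c_V>0$ with $j\ge c_V$ on $U\smallsetminus V$. By \eqref{e:lower},
\[
\Lambda^{\gamma,\mu}\theta(x)\ge\min\big\{\inf\theta(V),\ \inf\theta(U)+c_V/\max\{\gamma,\mu\}\big\}.
\]
Both assertions follow from this, \ref{p:LLii}, and lower semicontinuity.
\end{proof}

\section{The sharp constant}\label{s:sharp}

Fix $L\in\left[1,+\infty\right[$. All our arguments pass through the inequality
\begin{equation}\label{e:key}
LE(x,u/L)\le\max_{1\le i\le r}E(x_i,u),
\quad\text{where $x_1,\dots,x_r\in U$ and $x\in\conv\{x_1,\dots,x_r\}$.}
\end{equation}
It will be verified by means of the following observation.

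\begin{lemma}\label{l:test}
Let $x_1,\dots,x_r$ and $x$ be as in \eqref{e:key}, and let $u\in X$ be such that
$c:=\max_iE(x_i,u)$ is finite. If some $g\in\Sm_L$ vanishes at every $x_i$ and satisfies
$g\ge\max\{0,\scal u\cdot-c\}$, then \eqref{e:key} holds.
\end{lemma}
\begin{proof}
By convexity, $g(x)=0=\min g$. Proposition~\ref{p:tangent} gives
$\scal u\cdot-c\le g\le LD_f(\cdot,x)$. Now use \eqref{e:Emin}.
\end{proof}

\begin{proposition}\label{p:key}
The following hold:
\begin{enumerate}
\item\label{p:keyi} If $\kappa_f\le L$, then \eqref{e:key} holds for all choices of the
points and all $u\in X$.
\item\label{p:keyii} If, for each choice of the points, \eqref{e:key} holds for all $u$ in
some neighbourhood of $0$, then $\kappa_f\le L$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:keyi}: By Lemma~\ref{l:test} and \eqref{e:Emin}, it suffices to show that the convex
envelope $g$ of $h:=\min_iD_f(\cdot,x_i)$ belongs to $\Sm_L$. Fix $y\in U$ and $w\in X$.
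Lemma~\ref{l:finite} with $C=X$ provides a convex combination $y=\sum_i\lambda_iy_i$ with
positive weights and an affine function $\ell$ such that $\ell(y)=g(y)$ and
$g\le\ell+D_f(\cdot,y_i)$ for every $i$.

Let $V$ be the span of the vectors $y_i-y$, and set
$M:=\sum_i\lambda_i\nabla^2f(y_i)^{-1}$. As $M$ is positive definite,
$X=M(V^\perp)\oplus V$. Hence
\[
w=Mu+\sum_i\alpha_iy_i,\qquad\text{where $u\in V^\perp$ and }\sum_i\alpha_i=0.
\]
Set $\beta:=\sum_i\lambda_iQ(y_i,u)=\scal u{Mu}=\scal uw$. The Cauchy--Schwarz inequality
and $\kappa_f\le L$ give
$\beta^2\le Q(y,u)\scal w{\nabla^2f(y)w}\le L\beta\scal w{\nabla^2f(y)w}$. Therefore
\begin{equation}\label{e:beta}
\beta\le L\scal w{\nabla^2f(y)w}.
\end{equation}
For $t$ near $0$, set $\lambda_i(t):=\lambda_i+t\alpha_i$ and
$y_i(t):=y_i+t\lambda_i\lambda_i(t)^{-1}\nabla^2f(y_i)^{-1}u$. Then
$y+tw=\sum_i\lambda_i(t)y_i(t)$ is a convex combination, so
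\[
g(y+tw)\le\ell(y+tw)+\sum_i\lambda_i(t)D_f\big(y_i(t),y_i\big)
=\ell(y+tw)+\tfrac12\beta t^2+o(t^2),
\]
with equality at $t=0$. By \eqref{e:beta}, the continuous function $Lf-g$ satisfies the
hypothesis of Fact~\ref{f:tools}\ref{f:schwarz} on every line. It is thus convex.

\ref{p:keyii}: Let $x=\sum_i\lambda_ix_i$ and $u$ be as in the definition of $\kappa_f$.
Among the weights that represent $x$, the linear function $\sum_i\lambda_iQ(x_i,u)$ is
minimized at an extreme point. We may therefore assume that the $x_i$ are affinely
independent. Then there are $w\in X$ and $c\in\RR$ with
$\scal w{x_i}+\frac12Q(x_i,u)=c$ for all $i$. Apply \eqref{e:key} to $\ve u+\ve^2w$ and
use \eqref{e:Etaylor}. The terms of order $\ve$ cancel, and those of order $\ve^2$ yield
\[
\scal wx+\frac1{2L}Q(x,u)\le c=\scal wx+\frac12\sum_i\lambda_iQ(x_i,u).\qedhere
\]
\end{proof}

If $U^*\ne X$, as for the Burg entropy, then the envelopes in \eqref{e:LL} restrict the
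slopes of the minorants. The next result allows for this.

\begin{proposition}\label{p:hull}
Suppose that $\kappa_f\le L$. Let $C=X$, or let $C=sU^*$ with $0<s<1$. Let
$h\colon U\to\RR$ have an affine minorant with slope in $C$, and suppose that $f-h$ is
convex. Then $h_C\in\Sm_L$.
\end{proposition}
\begin{proof}
Assume first that $f-h$ is a maximum of finitely many affine functions. Fix $x\in U$ and
take $\ell,q,x_i,\lambda_i,d$ from Lemma~\ref{l:finite}. By Proposition~\ref{p:tangent}, it
suffices to prove that $h_C\le\ell+LD_f(\cdot,x)$. Let $\ell+\scal u\cdot-c$ be a minorant of
$h$ with $q+u\in C$. Then $E(x_i,u)\le c$ for every $i$, and by \eqref{e:Emin} we must show that
\begin{equation}\label{e:goal}
LE(x,u/L)\le c.
\end{equation}
If $d=0$, this follows from \eqref{e:key}.

If $d\ne0$, then $C=sU^*$, the point $p:=q/s$ lies on the boundary of $U^*$, and
$d\in N_{\overline{U^*}}(p)$. Since $p+u/s\in U^*$, also $p+u\in U^*$. Let $p_k\in U^*$
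minimize $\frac1kf^*+\frac12\|\cdot-p-d\|^2$, and set $z_k:=\nabla f^*(p_k)$. By
Fact~\ref{f:tools}\ref{f:prox}, $p_k\to p$ and $z_k/k=p+d-p_k\to d$. By {\bf H2},
$f^*(p_k)\to+\infty$. Hence $E(z_k,u)=f^*(p_k+u)-f^*(p_k)\le c$ for large $k$. For such $k$,
\eqref{e:key} shows that
\[
LE(y_k,u/L)\le c,\qquad\text{where}\quad
y_k:=\big(1-\tfrac1k\big)\sum_i\lambda_ix_i+\tfrac1kz_k\to x.
\]
Lower semicontinuity gives \eqref{e:goal}.

In general, $f-h$ is the supremum of its supporting affine functions at a dense sequence of
points of $U$. Thus $h$ is the decreasing limit of functions $h_n$ of the type just treated,
and $h_n^*\uparrow h^*$. The functions $(h_n^*+\iota_{\overline C})^*$ decrease to a convex
function $g$ that has an affine minorant, is finite on $U$, and satisfies
$g^*=h^*+\iota_{\overline C}$. By \eqref{e:hC}, $g=g^{**}=h_C$ on $U$. Finally, $\Sm_L$ is
closed under finite pointwise limits.
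\end{proof}

\begin{theorem}[sharp constant]\label{t:main}
Suppose that $f$ satisfies {\bf H1} and {\bf H2}, and let $L\in\left[1,+\infty\right[$. Then
the following are equivalent:
\begin{enumerate}
\item\label{t:1} $\kappa_f\le L$.
\item\label{t:2} For every linear function $\theta$, all $x_1,\dots,x_r\in U$, and every $x$ in
their convex hull, $\benv^{1/L}\theta(x)\ge\min_i\benv^1\theta(x_i)$.
\item\label{t:3} \emph{(Insertion)} If $\theta,h\colon U\to\RR$, the functions $\theta$ and
$f-h$ are convex, and $\theta\le h$, then $\theta\le g\le h$ for some $g\in\Sm_L$.
\item\label{t:4} \emph{(Interpolation)} Every cocoercive field of jets has an interpolant in
$\Sm_L$.
\item\label{t:5} \emph{(Regularization)} For all $\gamma,\mu>0$ and every proper
$\theta\colon U\to\left]-\infty,+\infty\right]$ that is bounded below,
$\Lambda^{\gamma,\mu}\theta+\frac1\mu f\in\Sm_{L(1/\gamma+1/\mu)}$.
\end{enumerate}
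When they hold, the convex envelope of $\inf_{a\in A}\big(\ell_a+D_f(\cdot,a)\big)$ is an
interpolant in \ref{t:4}.
\end{theorem}
\begin{proof}
For $\theta=-\scal u\cdot$, item \ref{t:2} is \eqref{e:key}. So
\ref{t:1}$\Leftrightarrow$\ref{t:2} by Proposition~\ref{p:key}.

\ref{t:1}$\Rightarrow$\ref{t:3}: Take $g=h_X$ and use Proposition~\ref{p:hull}.

\ref{t:3}$\Rightarrow$\ref{t:4}: Set $\theta:=\sup_a\ell_a$ and
$h:=\inf_a(\ell_a+D_f(\cdot,a))$. Cocoercivity says that $\theta\le h$. Hence both functions
are finite, and $\theta$ and $f-h$ are convex. Any $g$ between $\theta$ and $h$ satisfies
$\ell_a\le g\le\ell_a+D_f(\cdot,a)$, and so it interpolates the field.

\ref{t:4}$\Rightarrow$\ref{t:2}: To prove \eqref{e:key}, we may assume that
$c:=\max_iE(x_i,u)=E(x_1,u)<+\infty$. Then $z:=\nabla f^*(\nabla f(x_1)+u)$ is defined, by
{\bf H2}. The function $\ell:=\scal u\cdot-c$ satisfies
\[
(\forall i)\quad\ell\le D_f(\cdot,x_i)
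\qquad\text{and}\qquad
0\le D_f(\cdot,x_1)=\ell+D_f(\cdot,z).
\]
Assign the jet $0$ to each $x_i$ and the jet $\ell$ to $z$. (If $z=x_i$, then these
inequalities force $\ell=0$, so there is no conflict.) The field is cocoercive, and
Lemma~\ref{l:test} applies to its interpolant.

\ref{t:1}$\Rightarrow$\ref{t:5}: Combine Proposition~\ref{p:LL}\ref{p:LLi} with
Proposition~\ref{p:hull}.

\ref{t:5}$\Rightarrow$\ref{t:1}: Let $x_1,\dots,x_r\in U$ be distinct, and let $x$ be in their
convex hull. For small $s>0$ there are distinct points $y_i\in U$ with
$(1-s)\nabla f(y_i)=\nabla f(x_i)-s\nabla f(x)$. Take $\gamma:=1/(1-s)$ and $\mu:=1/s$. Let
$\theta$ be finite only at the points $y_i$, with values chosen so that
\[
\theta(y_i)+(1-s)D_f(\cdot,y_i)+sf=D_f(\cdot,x_i)+s\scal{\nabla f(x)}\cdot.
\]
By \ref{t:5}, the function $g:=\Lambda^{\gamma,\mu}\theta+sf-s\scal{\nabla f(x)}\cdot$ belongs to
$\Sm_L$. By Proposition~\ref{p:LL}\ref{p:LLi}, it is the supremum of the affine minorants of
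$\min_iD_f(\cdot,x_i)$ whose slopes lie in $s(U^*-\nabla f(x))$. This set is a neighbourhood
of $0$, and Lemma~\ref{l:test} gives \eqref{e:key} for every $u$ in it. Now apply
Proposition~\ref{p:key}\ref{p:keyii}.
\end{proof}

\begin{corollary}\label{c:exact}
Suppose that $\kappa_f=1$. Then the following hold:
\begin{enumerate}
\item If $\theta$ is proper and bounded below, then $\Lambda^{\gamma,\mu}\theta$ is
differentiable on $U$, and both $\Lambda^{\gamma,\mu}\theta+\frac1\mu f$ and
$\frac1\gamma f-\Lambda^{\gamma,\mu}\theta$ are convex.
\item Let $L_0<L_1$ be real numbers. Data $(v_a,p_a)_{a\in A}$ are interpolated by a function $g$
for which $g-L_0f$ and $L_1f-g$ are convex if and only if \eqref{e:coco} holds for the data
$\big(v_a-L_0f(a),\,p_a-L_0\nabla f(a)\big)/(L_1-L_0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use Theorem~\ref{t:main} with $L=1$ and Proposition~\ref{p:tangent}. In the second item, the
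requirement on $g$ is that $(g-L_0f)/(L_1-L_0)\in\Sm_1$.
\end{proof}

\begin{remark}
By Theorem~\ref{t:main}, $\kappa_f=1$ if and only if the left envelopes of linear functions are
quasiconcave. Joint convexity of $D_f$ works in the opposite direction: it makes these envelopes
convex \cite{BCN06} and makes $Q(\cdot,u)$ concave \cite{BB01}. For a kernel of \cite{BDL18},
therefore, $\kappa_f=1$ holds exactly when $Q(\cdot,u)$ is affine on the hyperplanes with
normal $u$.
\end{remark}

\section{The interpolation dichotomy}\label{s:dich}

If $\kappa_f>1$, then \eqref{e:coco} does not characterize interpolation by $\Sm_1$. One might
still hope for a stronger inequality, perhaps involving three or four points. We now exclude
this. Near a point where convexity of $Q$ fails, splitting $f$ into two convex functions is
modelled by a planar problem: write $s^2t^2=\varphi+\psi$ with $\varphi$ convex in $t$ and $\psi$
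convex in $s$. We first construct long obstructions in this model.

For $n\in\ZZ$, set $z_{2n}:=(2n,(-1)^n)$ and $z_{2n+1}:=(2n+2,(-1)^n)$. The \emph{edges}
$[z_j,z_{j+1}]$ form a square wave in the $(s,t)$-plane. They are horizontal for even $j$ and
vertical for odd $j$. Let $m_j$ be the midpoint of the $j$th edge, and let the \emph{bar}
$[m_j^-,m_j^+]$ be the perpendicular segment of length $\frac14$ centred at $m_j$. The edge and
the bar are the two \emph{arms} of the $j$th \emph{cross}.

Write $\delta_j^{\rm h}\psi$ for the sum of the values of $\psi$ at the ends of the horizontal arm,
minus $2\psi(m_j)$. Define $\delta_j^{\rm v}$ in the same way with the vertical arm. For an
integer $N\ge1$, set
\begin{equation}
\Delta(\varphi,\psi):=\sum_{j=0}^{N-1}\big(\delta_j^{\rm v}\varphi+\delta_j^{\rm h}\psi\big),
\qquad
Z:=\{z_0,z_N\}\cup\menge{m_j^\pm}{0\le j<N}.
\end{equation}
If $\varphi$ is convex in $t$ and $\psi$ is convex in $s$, then $\Delta(\varphi,\psi)\ge0$.
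For any function $\beta$, the values at the inner corners cancel in
\begin{equation}\label{e:tele}
\Delta(-\beta,\beta)=\beta(z_0)-(-1)^N\beta(z_N)-\sum_{j=0}^{N-1}(-1)^j\big(\beta(m_j^-)+\beta(m_j^+)\big).
\end{equation}
Hence $\Delta(\varphi,\psi)$ is determined by the function $\varphi+\psi$ and the values of
$\varphi$ on $Z$.

\begin{lemma}\label{l:plane}
Let $N\ge1$ and let $D\subseteq\RR^2$ be compact. There are $C^\infty$ functions
$\varphi_i,\psi_i$ on $\RR^2$, indexed by $i\in\{*,0,\dots,N-1\}$, such that
$\varphi_i+\psi_i=s^2t^2$ and the following hold:
\begin{enumerate}
\item\label{l:a} $\Delta(\varphi_*,\psi_*)<0$.
\item\label{l:b} For $i\ne*$, the values and gradients of $\varphi_i$ and $\varphi_*$ agree on
$Z\smallsetminus\{m_i^-,m_i^+\}$.
\item\label{l:c} For $i\ne*$, $\partial_t^2\varphi_i>0$ and $\partial_s^2\psi_i>0$ on $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a pair that is affine along the arms.}
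Let $S$ be the set of reals within distance $\frac18$ of $\ZZ$. Choose an even, $1$-periodic,
smooth function $b\ge0$ with mean $2$ that has zero set $S$ and is nondecreasing on
$[0,\frac12]$. Let $\tau:=(-1)^n$ on $\left[2n,2n+2\right[$. The functions
\[
\bar\psi(s,t):=\int_0^s(s-r)\,b(r)\big(t-\tau(r)\big)^2\,{\rm d}r,
\qquad\bar\varphi:=s^2t^2-\bar\psi
\]
are smooth. We have $\partial_s^2\bar\psi=b(s)(t-\tau(s))^2\ge0$. Its zero set $T$ is the union of
$S\times\RR$ and the horizontal edges.

Next, $\partial_t^2\bar\varphi=2a(s)$, where $a''=2-b$ and $a(0)=a'(0)=0$. The function $a$ is even
and $1$-periodic. On $[0,\frac12]$, its derivative is concave, vanishes at both ends, and equals
$2s$ near $0$. Thus $\partial_t^2\bar\varphi\ge0$, with zero set $\ZZ\times\RR$. All horizontal
arms lie in $T$ and all vertical arms lie in $\ZZ\times\RR$. Consequently,
$\Delta(\bar\varphi,\bar\psi)=0$.

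\emph{Step 2: perturbations at the nodes.}
Fix $i\in\{0,\dots,N-1\}$. For $j\in\ZZ$, prescribe
\[
(-1)^j\beta_i(z_j):=\begin{cases}-j,&\text{if $j\le i$;}\\N+1-j,&\text{if $j>i$,}\end{cases}
\qquad
\beta_i(m_j^\pm):=\begin{cases}(-1)^{i+1}N,&\text{if $j=i$;}\\0,&\text{if $j\ne i$,}\end{cases}
\]
and let $\beta_i(m_j)$ be the mean of the values at the four ends of the $j$th cross. Then
$\delta_j^{\rm h}\beta_i=-\delta_j^{\rm v}\beta_i$ equals $\frac12$ for $j\ne i$ and $\frac N2$ for
$j=i$. On $Z\smallsetminus\{m_i^\pm\}$, the prescribed value is $(-1)^N$ at $z_N$ and $0$ elsewhere.

\emph{Step 3: extension to a grid.}
Three values with positive second difference, given at the ends and the midpoint of an interval,
are taken by a smooth function on $\RR$ with positive second derivative. Its slopes at the ends can
be prescribed to be $-K_0$ and $K_0$, for any sufficiently large $K_0$. The same holds with all
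signs reversed. On the finitely many arms that have an end in $Z$, we use one number $K_0$ for all $i$.

Each line $\{n\}\times\RR$ with $n\in\ZZ$ contains exactly one vertical arm. Extend $\beta_i$ to this
line with $\partial_t^2\beta_i<0$. Each of the lines $t=-1$, $t=0$, and $t=1$ meets $T$ in a locally
finite family of disjoint compact intervals. On such an interval, the values defined so far are
either the three values of one horizontal arm or a single value. No values have been defined in the
gaps. Hence $\beta_i$ extends smoothly to these three lines with $\partial_s^2\beta_i>0$ at their
points in $T$.

\emph{Step 4: extension to the plane.}
Near a crossing $(s_0,t_0)$ of two grid lines, use the extension
$\beta_i(s,t_0)+\beta_i(s_0,t)-\beta_i(s_0,t_0)$. Near any other point of the grid, extend constantly in
the normal direction. A partition of unity gives a smooth extension to $\RR^2$. Each end of a bar lies
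on only one grid line, and we arrange that the normal derivative vanishes there. The gradient of
$\beta_i$ on $Z$ is then independent of $i$.

The function $\nu:=\sin^2(\pi s)\,t^2(t^2-1)^2$ vanishes on the grid together with its gradient. On $T$
we have $\partial_s^2\nu\ge0$, with equality only on the three horizontal lines, where
$\partial_s^2\beta_i>0$. By compactness, after adding a large multiple of $\nu$ to $\beta_i$ we have
\begin{equation}\label{e:strict}
\partial_s^2\beta_i>0\ \text{ on $T\cap D$}\qquad\text{and}\qquad
\partial_t^2\beta_i<0\ \text{ on $\ZZ\times\RR$.}
\end{equation}
Let $\beta_*$ be a smooth function with the common gradient on $Z$, with value $(-1)^N$ at $z_N$, and
with value $0$ on the rest of $Z$. By \eqref{e:tele}, $\Delta(-\beta_*,\beta_*)=-1$.

Finally, set $\varphi_i:=\bar\varphi-\lambda\beta_i$ and $\psi_i:=\bar\psi+\lambda\beta_i$ with
$\lambda>0$. Then \ref{l:a} and \ref{l:b} hold. By Step~1, \eqref{e:strict}, and compactness,
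\ref{l:c} holds for small $\lambda$.
\end{proof}

\begin{theorem}[dichotomy]\label{t:dich}
Suppose that $f$ satisfies {\bf H1} and {\bf H2} and is of class $C^4$ on $U$. Then the following hold:
\begin{enumerate}
\item\label{t:di} If $\kappa_f=1$, then a field of jets has an interpolant in $\Sm_1$ whenever each of
its restrictions to at most two points has one.
\item\label{t:dii} If $\kappa_f>1$, then for every integer $k\ge1$ there is a field of jets on $2k+4$
points that has no interpolant in $\Sm_1$, although each of its restrictions to at most $k$ points has one.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:di}: Such a field is cocoercive, so Theorem~\ref{t:main} applies.

\ref{t:dii}: Write $B_r$ for the open ball of radius $r$ about $0$, and write $y':=(y_3,\dots,y_J)$.
Subscripts on $f$ that are integers denote partial derivatives at $0$.

\emph{Step 1: a normal form.}
Since $\kappa_f>1$, there are $\bar x\in U$ and vectors $u,w$ with $\scal uw=0$ such that the second
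derivative of $Q(\cdot,u)$ at $\bar x$ in the direction $w$ is negative. In particular, $J\ge2$. The problem
is invariant under affine changes of variables and under adding affine functions to $f$. We may thus assume
that $\bar x=0$, $f(0)=0$, $\nabla f(0)=0$, $\nabla^2f(0)=\Id$, $u=e_1$, and $w=e_2$. Set
$c:=-(f_{12j})_{1\le j\le J}$. The second derivative in question equals $2\|c\|^2-f_{1122}$, so
\[
\alpha:=\tfrac14f_{1122}-\tfrac12\|c\|^2>0.
\]
It suffices to prove the assertion for the kernel $f^\ve:=\ve^{-2}f(\ve\,\cdot)$ on $U/\ve$, for one small
$\ve>0$. Set
\[
\Sigma(y):=y+\ve y_1y_2c.
\]
This map is affine on every line parallel to $e_1$ or $e_2$. On a fixed ball and for small $\ve$, it is a
diffeomorphism onto its image, and its inverse is $\Id+O(\ve)$ in $C^2$. Taylor's theorem gives
\begin{equation}\label{e:taylor}
f^\ve\circ\Sigma=\tfrac12\|y\|^2+\ve P_3+\ve^2P_4+o(\ve^2)\quad\text{in $C^2$ on each fixed ball,}
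\end{equation}
where $P_3$ and $P_4$ are homogeneous polynomials of degrees $3$ and $4$. Here $P_3$ is the cubic Taylor term
of $f$ plus $y_1y_2\scal cy$. Hence
\begin{equation}\label{e:coeff}
\text{the coefficients of $y_1^2y_2$, $y_1y_2^2$, $y_1y_2y_j$ ($j\ge3$) in $P_3$ are $\tfrac12c_1$, $\tfrac12c_2$, $0$.}
\end{equation}
The coefficient of $y_1^2y_2^2$ in $P_4$ is $\frac14f_{1122}-\|c\|^2+\frac12\|c\|^2=\alpha$.

Remove the term $\ve^2\alpha y_1^2y_2^2$ from the polynomial in \eqref{e:taylor}, and write the rest as $G+H$ in
the following way. Monomials divisible by $y_1^2$ go to $G$, those divisible by $y_2^2$ go to $H$, and all others
are shared equally. Then $\partial_2^2G=0=\partial_1^2H$. The quadratic parts of $G$ and $H$ are
\[
G_0:=\tfrac14\|y\|^2+\omega_0\quad\text{and}\quad H_0:=\tfrac14\|y\|^2-\omega_0,
\qquad\text{where}\quad\omega_0:=\tfrac14(y_1^2-y_2^2).
\]

\emph{Step 2: a Euclidean cutoff.}
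Consider the jets of $G_0$ on $B_1$ together with those of $\frac14\|\cdot\|^2$ outside $B_\rho$. For a large
$\rho\ge2$, this field is cocoercive for the energy. Indeed, both functions belong to the class $\Sm_1$ of the
energy, so only mixed pairs need checking. If the outer point has norm $r$, then, in either order,
$v_a-\ell_b(a)=\frac14r^2+O(r)$ and $\frac12\|p_a-p_b\|^2=\frac18r^2+O(r)$. Theorem~\ref{t:main} for the energy,
followed by scaling, therefore gives for each $R>0$ a function $\omega_R$ on $X$ such that
\begin{equation}\label{e:omega}
\omega_R=\omega_0\text{ on $B_R$},\qquad\omega_R=0\text{ outside $B_{\rho R}$},\qquad
\tfrac14\|\cdot\|^2\pm\omega_R\text{ are convex.}
\end{equation}
Set $N:=k+1$ and identify $\RR^2$ with the plane $y'=0$. Fix $R$ such that the crosses $0,\dots,N-1$ lie in
$B_{R-1}$. Apply Lemma~\ref{l:plane} with the closed disc $D$ of radius $2\rho R+1$ about $0$.

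\emph{Step 3: local interpolants.}
For $i\in\{*,0,\dots,N-1\}$, define $\tilde g_i$ on $B_{3\rho R}$ by
\begin{equation}\label{e:gi}
\tilde g_i\circ\Sigma=G+\ve^2\big(\alpha\varphi_i(y_1,y_2)+K\|y'\|^2(y_2^2-y_1^2)\big),
\end{equation}
where $K$ will be fixed below. By \eqref{e:taylor},
\begin{equation}\label{e:hi}
(f^\ve-\tilde g_i)\circ\Sigma=H+\ve^2\big(\alpha\psi_i(y_1,y_2)+K\|y'\|^2(y_1^2-y_2^2)\big)+o(\ve^2)
\quad\text{in $C^2$.}
\end{equation}
We claim that there are $K\ge0$ and $\eta\in\left]0,1\right[$ such that, for all $i\ne*$ and all small $\ve$,
\begin{equation}\label{e:claim}
\tilde g_i-\eta G_0\quad\text{and}\quad f^\ve-\tilde g_i-\eta H_0\quad\text{are convex on $B_{2\rho R}$.}
\end{equation}
Let $\Sigma(y)\in B_{2\rho R}$, so that $(y_1,y_2)\in D$. By the chain rule,
\[
W:=({\rm D}\Sigma)^{\mathsf T}(\nabla^2\tilde g_i\circ\Sigma)\,{\rm D}\Sigma
=\nabla^2(\tilde g_i\circ\Sigma)-\ve\scal{\nabla\tilde g_i\circ\Sigma}{c}\big(e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T}\big),
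\]
and $\nabla\tilde g_i\circ\Sigma=(y_1,0,\frac12y')+O(\ve)$. The block of $W$ on $e_2^\perp$ is
$\diag(1,\frac12,\dots,\frac12)+O(\ve)$, and
\[
W_{22}=\ve^2\big(\alpha\,\partial_t^2\varphi_i+2K\|y'\|^2\big).
\]
For $j\ne2$ we have $W_{2j}=\ve l_j(y)+O(\ve^2)$, where the linear forms $l_j$ depend on neither $K$ nor $i$.
These forms vanish when $y'=0$. For $j=1$, \eqref{e:coeff} gives
$l_1=c_1y_1-\big(c_1y_1+\frac12\scal{c'}{y'}\big)$. For $j\ge3$, the reason is that $G$ contains neither
$y_1y_2y_j$ nor $y_2^2y_j$. Hence $\|(l_j(y))_{j\ne2}\|\le C_1\|y'\|$ for a constant $C_1$.

Write $\zeta=\zeta_2e_2+\zeta^\perp$ with $\zeta^\perp\perp e_2$. Estimating the mixed term by
$2ab\le\frac16a^2+6b^2$, we obtain for small $\ve$
\[
\scal\zeta{W\zeta}\ge\tfrac16\|\zeta^\perp\|^2
+\ve^2\big(\alpha\,\partial_t^2\varphi_i+(2K-6C_1^2)\|y'\|^2-o(1)\big)\zeta_2^2.
\]
Take $K\ge3C_1^2$. By Lemma~\ref{l:plane}\ref{l:c}, the right side is at least
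$C_2(\|\zeta^\perp\|^2+\ve^2\zeta_2^2)$, with $C_2>0$ independent of $\ve$. On the other hand,
$\nabla^2G_0\,e_2=0$ and ${\rm D}\Sigma=\Id+O(\ve)$, so
\[
\scal{{\rm D}\Sigma\,\zeta}{\nabla^2G_0\,{\rm D}\Sigma\,\zeta}\le C_3\big(\|\zeta^\perp\|^2+\ve^2\zeta_2^2\big)
\]
with $C_3$ independent of $\ve$. This proves the first half of \eqref{e:claim} for $\eta\le C_2/C_3$. The second
half follows from \eqref{e:hi} by the same computation with the indices $1$ and $2$ exchanged. We take the larger
of the two values of $K$, and then $\eta$ small enough for both halves and all $i\ne*$.

\emph{Step 4: global interpolants.}
Let $\chi$ be a smooth function with compact support in $B_{3\rho R}$ that equals $1$ on $B_{2\rho R}$. For
$i\ne*$, the function $r_i:=\chi\cdot(\tilde g_i-\frac12f^\ve-\omega_0)$ is $O(\ve)$ in $C^2$. Let $\ve$ be so
small that $\overline{B_{3\rho^2R}}\subseteq U/\ve$, and define
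\[
g_i:=\tfrac12f^\ve+\eta\,\omega_R+(1-\eta)\,\omega_{2\rho R}+r_i\quad\text{on $U/\ve$.}
\]
Then $g_i=\tilde g_i$ on $B_R$. On $B_{2\rho R}$, the functions
\[
g_i=(\tilde g_i-\eta G_0)+\eta\big(\tfrac14\|\cdot\|^2+\omega_R\big),\qquad
f^\ve-g_i=(f^\ve-\tilde g_i-\eta H_0)+\eta\big(\tfrac14\|\cdot\|^2-\omega_R\big)
\]
are convex by \eqref{e:omega} and \eqref{e:claim}. Where $\rho R<\|x\|<3\rho^2R$, they equal
\[
\big(\tfrac12f^\ve-\tfrac{1-\eta}4\|\cdot\|^2\pm r_i\big)+(1-\eta)\big(\tfrac14\|\cdot\|^2\pm\omega_{2\rho R}\big).
\]
The first bracket has Hessian $\frac\eta2\Id+O(\ve)$, so both are locally convex there for small $\ve$. Where
$\|x\|>2\rho^2R$, both equal $\frac12f^\ve$. Thus $g_i$ and $f^\ve-g_i$ are locally convex, and hence convex, on $U/\ve$.

\emph{Step 5: the field of jets.}
Take the jets of $\tilde g_*$ on $A:=\Sigma(Z)\subseteq B_R$, a set of $2N+2=2k+4$ points. A subset with at most $k$
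points misses both $\Sigma(m_i^-)$ and $\Sigma(m_i^+)$ for some $i\in\{0,\dots,N-1\}$. By \eqref{e:gi} and
Lemma~\ref{l:plane}\ref{l:b}, $g_i$ interpolates the field on this subset.

Suppose that $g$ interpolates the whole field and that $g$ and $f^\ve-g$ are convex. As $\Sigma$ is affine on each arm,
$\Delta\big(g\circ\Sigma,(f^\ve-g)\circ\Sigma\big)\ge0$. By \eqref{e:tele}, this number does not change when $g$ is
replaced by $\tilde g_*$. Since $G$ is affine in $y_2$ and $H$ is affine in $y_1$, \eqref{e:gi} and \eqref{e:hi} show
that it equals
\[
\ve^2\alpha\,\Delta(\varphi_*,\psi_*)+o(\ve^2).
\]
By Lemma~\ref{l:plane}\ref{l:a}, this is negative for small $\ve$, which is a contradiction.
\end{proof}

\section{Examples and further questions}\label{s:ex}

If $J=1$, then hyperplanes are points, and $\kappa_f=1$ for every kernel. From now on $J\ge2$, and we write
$x=(\xi_j)_{1\le j\le J}$. The constant of a separable kernel does not depend on the dimension.

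\begin{proposition}\label{p:sep}
Suppose that the kernel has the form $f\colon x\mapsto\sum_j\phi(\xi_j)$. Set $m:=1/\phi''$ on
$I:=\operatorname{int}\dom\phi$, and let $\breve m$ be the convex envelope of $m$ on $I$. Then
$\kappa_f=\sup_Im/\breve m$, where $m/0:=+\infty$. In particular, $\kappa_f=1$ if and only if $1/\phi''$ is convex.
\end{proposition}
\begin{proof}
We have $Q(x,u)=\sum_jm(\xi_j)u_j^2$. Comparison with the convex function $\sum_j\breve m(\xi_j)u_j^2$ gives the upper
bound. For the lower bound, take $u=e_1-e_2$ and points $x_i$ on the diagonal of $I^J$.
\end{proof}

\begin{example}
We have $\kappa_f=1$, and so Corollary~\ref{c:exact} applies, in the following cases.
\begin{enumerate}
\item \emph{Energy} and \emph{Boltzmann--Shannon entropy:} $m(t)=1$ and $m(t)=t$, respectively.
\item \emph{Burg entropy:} $\phi(t)=-\ln t$ and $m(t)=t^2$. Here data $(v_a,p_a)_{a\in A}$ have an interpolant in
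$\Sm_1$ if and only if, for all $a,b\in A$, the numbers $t_j:=a_j(p_a-p_b)_j$ exceed $-1$ and
\[
v_a\ge v_b+\scal{p_b}{a-b}+\sum_{j=1}^J\big(t_j-\ln(1+t_j)\big).
\]
\item \emph{Tsallis entropy:} $\phi(t)=-t^q$ with $0<q<1$, and $m(t)=t^{2-q}/(q(1-q))$.
\item \emph{Hyperbolic entropy:} $\phi=\cosh^*$ and $m(t)=\sqrt{1+t^2}$.
\item \emph{Entropy on the simplex:} $f(x)=\sum_{j=0}^J\xi_j\ln\xi_j$, where $\xi_0:=1-\sum_{j\ge1}\xi_j$. The function
$Q(x,u)=\sum_{j\ge1}\xi_ju_j^2-\scal ux^2$ is not convex in $x$, but it is affine on the hyperplanes with normal $u$.
\end{enumerate}
\end{example}

\begin{example}
We have $\kappa_f=+\infty$ in the following cases. Hence the assertions of Theorem~\ref{t:main} fail for every $L$, and
Theorem~\ref{t:dich}\ref{t:dii} applies.
\begin{enumerate}
\item \emph{Fermi--Dirac entropy:} $m(t)=t(1-t)$ on $\left]0,1\right[$, so $\breve m=0$.
\item \emph{Quartic kernel:} $f=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$. Here $Q(te_2,e_1)=1/(1+t^2)\to0$ as $t\to\pm\infty$.
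\item \emph{Log-determinant barrier} and \emph{von Neumann entropy} on real symmetric matrices of order at least two:
$f(x)=-\ln\det x$ and $f(x)=\operatorname{tr}(x\ln x-x)$. Let $u=e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T}$ and
$x_t=\diag(1+t,1-t,1,\dots,1)$, so that $\scal u{x_t}=0$. Then $Q(x_t,u)$ equals $2(1-t^2)$ and
$2t/\operatorname{artanh}t$, respectively. In both cases $Q(x_0,u)=2$, and $Q(x_t,u)\to0$ as $t\to\pm1$.
\end{enumerate}
\end{example}

Two questions remain open here. The proof of Theorem~\ref{t:dich}\ref{t:dii} uses four derivatives of $f$, and we do not
know whether {\bf H1} and {\bf H2} suffice. Also, that theorem concerns interpolation with the exact constant. When
$\kappa_f=+\infty$, it does not decide whether there are $k$ and $L$ such that interpolation in $\Sm_1$ on all sets of
$k$ points implies interpolation in $\Sm_L$.

\begin{thebibliography}{99}
\setlength{\itemsep}{-2pt}

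\bibitem{AO26} J.M.\ Aguirre and D.M.\ Ostrovskii, Entropy-smooth convex optimization cannot be accelerated,
arXiv:2607.27476, 2026.

\bibitem{ALL97} O.\ Alvarez, J.-M.\ Lasry, and P.-L.\ Lions, Convex viscosity solutions and state constraints,
\emph{Journal de Math\'ematiques Pures et Appliqu\'ees}~76 (1997), 265--288.

\bibitem{ALM18} D.\ Azagra, E.\ Le Gruyer, and C.\ Mudarra, Explicit formulas for $C^{1,1}$ and
$C^{1,\omega}_{\rm conv}$ extensions of $1$-jets in Hilbert and superreflexive spaces,
\emph{Journal of Functional Analysis}~274 (2018), 3003--3032.

\bibitem{AM17} D.\ Azagra and C.\ Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert
spaces, \emph{Journal of Mathematical Analysis and Applications}~446 (2017), 1167--1182.

\bibitem{BBT17} H.H.\ Bauschke, J.\ Bolte, and M.\ Teboulle, A descent lemma beyond Lipschitz gradient continuity:
first-order methods revisited and applications, \emph{Mathematics of Operations Research}~42 (2017), 330--348.

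\bibitem{BB01} H.H.\ Bauschke and J.M.\ Borwein, Joint and separate convexity of the Bregman distance, in
\emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001, 23--36.

\bibitem{BC17} H.H.\ Bauschke and P.L.\ Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert
Spaces}, second edition, Springer, 2017.

\bibitem{BCN06} H.H.\ Bauschke, P.L.\ Combettes, and D.\ Noll, Joint minimization with alternating Bregman proximity
operators, \emph{Pacific Journal of Optimization}~2 (2006), 401--424.

\bibitem{BDL18} H.H.\ Bauschke, M.N.\ Dao, and S.B.\ Lindstrom, Regularizing with Bregman--Moreau envelopes,
\emph{SIAM Journal on Optimization}~28 (2018), 3208--3228.

\bibitem{Ber10} P.\ Bernard, Lasry--Lions regularization and a lemma of Ilmanen,
\emph{Rendiconti del Seminario Matematico della Universit\`a di Padova}~124 (2010), 221--229.

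\bibitem{BSTV18} J.\ Bolte, S.\ Sabach, M.\ Teboulle, and Y.\ Vaisbourd, First order methods beyond convexity and
Lipschitz gradient continuity with applications to quadratic inverse problems,
\emph{SIAM Journal on Optimization}~28 (2018), 2131--2151.

\bibitem{Dra21} R.-A.\ Dragomir, \emph{Bregman Gradient Methods for Relatively-Smooth Optimization}, PhD thesis,
Universit\'e Toulouse~1 Capitole, 2021.

\bibitem{DEH21} R.-A.\ Dragomir, M.\ Even, and H.\ Hendrikx, Fast stochastic Bregman gradient methods: sharp analysis
and variance reduction, in \emph{Proceedings of the 38th International Conference on Machine Learning}, 2021.

\bibitem{DTAB22} R.-A.\ Dragomir, A.B.\ Taylor, A.\ d'Aspremont, and J.\ Bolte, Optimal complexity and certification of
Bregman first-order methods, \emph{Mathematical Programming}~194 (2022), 41--83.

\bibitem{FK09} C.\ Fefferman and B.\ Klartag, An example related to Whitney extension with almost minimal $C^m$ norm,
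\emph{Revista Matem\'atica Iberoamericana}~25 (2009), 423--446.

\bibitem{Ilm93} T.\ Ilmanen, The level-set flow on a manifold, \emph{Proceedings of Symposia in Pure Mathematics}~54,
Part~1 (1993), 193--204.

\bibitem{Iva07} G.E.\ Ivanov, A criterion of smooth generating sets, \emph{Sbornik: Mathematics}~198 (2007), 343--368.

\bibitem{KZ20} G.\ Khan and J.\ Zhang, The K\"ahler geometry of certain optimal transport problems,
\emph{Pure and Applied Analysis}~2 (2020), 397--426.

\bibitem{KK01} B.\ Kirchheim and J.\ Kristensen, Differentiability of convex envelopes,
\emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie~I}~333 (2001), 725--728.

\bibitem{LL86} J.-M.\ Lasry and P.-L.\ Lions, A remark on regularization in Hilbert spaces,
\emph{Israel Journal of Mathematics}~55 (1986), 257--266.

\bibitem{LTP23} E.\ Laude, A.\ Themelis, and P.\ Patrinos, Dualities for non-Euclidean smoothness and strong convexity
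under the light of generalized conjugacy, \emph{SIAM Journal on Optimization}~33 (2023), 2721--2749.

\bibitem{Loe09} G.\ Loeper, On the regularity of solutions of optimal transportation problems,
\emph{Acta Mathematica}~202 (2009), 241--283.

\bibitem{LT21} G.\ Loeper and N.S.\ Trudinger, Weak formulation of the MTW condition and convexity properties of
potentials, \emph{Methods and Applications of Analysis}~28 (2021), 53--60.

\bibitem{LFN18} H.\ Lu, R.M.\ Freund, and Yu.\ Nesterov, Relatively smooth convex optimization by first-order methods,
and applications, \emph{SIAM Journal on Optimization}~28 (2018), 333--354.

\bibitem{MTW05} X.-N.\ Ma, N.S.\ Trudinger, and X.-J.\ Wang, Regularity of potential functions of the optimal
transportation problem, \emph{Archive for Rational Mechanics and Analysis}~177 (2005), 151--183.

\bibitem{Roc70} R.T.\ Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

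\bibitem{THG17} A.B.\ Taylor, J.M.\ Hendrickx, and F.\ Glineur, Smooth strongly convex interpolation and exact
worst-case performance of first-order methods, \emph{Mathematical Programming}~161 (2017), 307--345.

\bibitem{WB22} X.\ Wang and H.H.\ Bauschke, The Bregman proximal average,
\emph{SIAM Journal on Optimization}~32 (2022), 1379--1401.

\bibitem{Wel73} J.C.\ Wells, Differentiable functions on Banach spaces with Lipschitz derivatives,
\emph{Journal of Differential Geometry}~8 (1973), 135--152.

\bibitem{Zyg59} A.\ Zygmund, \emph{Trigonometric Series}, Volume~I, second edition, Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
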